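\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\score}{\operatorname{score}}

\title{Quantized Inner-Product Sketches Cannot Beat\\
the Volume Bound under Adaptive Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

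\begin{document}

\maketitle

\begin{abstract}
Randomized quantizers store a unit vector with $b$ bits per coordinate and
estimate its inner product with a fixed query to within $O(2^{-b}/\sqrt d)$.
By a volume argument, deterministic rounding can guarantee only about $2^{-b}$.
The randomized guarantee assumes that queries do not depend on earlier answers,
which is false in autoregressive decoding.

We prove that polynomially many adaptive queries restore the volume bound to
within one bit. If $n$ vectors of the unit ball are stored in $m$ bits, and
inner products remain $\varepsilon$-accurate against a black-box adversary
running in time $\poly(n,d,1/\varepsilon)$, then
$m\ge nd\log_2(1/\varepsilon)-1$. The sketch may be nonlinear, computationally
unbounded and keyed by unlimited secret randomness. We assume only that queries
do not modify it. The bound holds in every norm and at every accuracy, and in
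Euclidean space deterministic rounding matches it up to $O(\log d)$ bits per
vector. The adversary runs local search on a harmonic extension of the error,
and an Alexandrov--Bakelman--Pucci argument bounds the volume of the vectors for
which this search can get stuck.
\end{abstract}

\section{Introduction}

A vector quantizer for similarity search, or for the key--value (KV) cache of a
transformer, is judged by the inner products it preserves. The classical way to
preserve them is to round. If a key $k$ in the unit ball of $\R^d$ is replaced
by a point at distance at most $\varepsilon$, then its inner product with every
unit query moves by at most $\varepsilon$. A ball of radius $\varepsilon$ fills
an $\varepsilon^d$ fraction of the unit ball, so rounding needs at least
$d\log_2(1/\varepsilon)$ bits. We call this the \emph{volume bound}.

Randomization does far better on a query fixed in advance. The Quantized
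Johnson--Lindenstrauss (QJL) transform uses $O(\varepsilon^{-2})$ bits in any
dimension~\citep{qjl}, and \citet{kn} achieve this, up to logarithms, with
transforms that run in $O(d\log d)$ time. With $b$ bits per coordinate,
TurboQuant has error $O(2^{-b}/\sqrt d)$ where rounding has error
$2^{-b}$~\citep{turboquant}.

These guarantees need the query to be independent of the randomness of the
sketch. A cache, however, is queried many times, and later queries are computed
from earlier answers. Some protection is possible. Techniques from differential
privacy let a sketch survive a number of adaptive queries that is quadratic in
its size~\citep{hkmms}. For Bloom filters, a short secret key defeats every
efficient adversary at almost no cost in space~\citep{ny}. So we ask:
\emph{how many bits can a sketch save over rounding when its queries come from
an efficient adaptive process?}

\paragraph{Our contributions.}
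We show that no sketch can go more than one bit below the volume bound. Let $n$
keys be drawn uniformly from the unit ball and stored jointly in $m$ bits by an
arbitrary scheme. We give a single adversary, who knows the keys and sees only
the answers to its queries, for which
\begin{align*}
\Prob[\text{every answer has error at most }\varepsilon]
\le 2^m\varepsilon^{nd}+\delta.
\end{align*}
It runs in time $\poly(n,d,1/\varepsilon,1/\delta)$
(Theorem~\ref{thm:main}). The term $2^m\varepsilon^{nd}$ is exactly what the
volume argument gives for rounding. Consequently, the number of bits per key
needed against efficient adaptive queries is
$d\log_2(1/\varepsilon)+O(\log d)$ for every $0<\varepsilon<1$.

Exactness matters here, because practical quantizers spend a few bits per
coordinate. A lower bound of $\Omega(d)$ bits says nothing about them, whereas
Theorem~\ref{thm:main} identifies their best possible adaptive error as
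$(1+o(1))2^{-b}$.

The same inequality holds for the unit ball of every norm, with queries in the
dual ball. We also prove a version for arbitrary key distributions, which covers
trained quantizers, and apply the results to attention scores and to quantized
matrices.

The result has three limitations. Queries may not modify the stored sketch, the
adversary may choose any query in the ball, and the degree of the polynomial is
large and has not been optimized.

\subsection{Related Work}

\paragraph{Quantization for fixed queries.}
\citet{ak} determine the size of non-adaptive inner-product sketches up to
constant factors. Recent work shows that randomized Hadamard transforms can
replace dense random matrices in such sketches~\citep{kn,bkmpv,dash,lmw}. All
of these constructions are sketches in our sense.

\paragraph{Adaptive attacks.}
The closest results are attacks on \emph{linear} sketches for Euclidean norm
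estimation. \citet{hw} gave the first polynomial attack, and \citet{lifting}
extended it to integer inputs. \citet{acs} and \citet{cs} reduced the number of
queries to nearly quadratic in the sketch dimension. Those attacks use fewer
queries than ours and allow the responder to remember the history. They rely on
linearity, and they bound the number of rows only up to constant factors or
more. For general data structures, \citet{cn} prove an $\Omega(nd)$ bound for
adaptive distance estimation by an encoding argument, in a model with no limit
on the number of queries.

\paragraph{Robust hashing and streaming.}
Cryptographic assumptions do give robust compression for some distance
problems~\citep{blv,brvv}. Algorithms that keep rewriting their memory can
estimate Euclidean norms robustly in small space~\citep{turnstile}. Such
algorithms lie outside our model.

\paragraph{Techniques.}
Our volume estimate adapts the Alexandrov--Bakelman--Pucci (ABP)
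argument~\citep[Section~9.1]{gt}, in the spirit of the proof of the
isoperimetric inequality by \citet{cabre}. The elliptic operator we use is the
linearized Monge--Amp\`ere operator~\citep{cg}. Our derivative bounds follow
Bernstein's classical method, and escaping saddle points along directions of
curvature is standard in optimization~\citep{np}. What we add is the use of
these tools to bound the set of keys on which a black-box attack can fail.

\section{Preliminaries}

\subsection{Notation}

We write $B$ for the Euclidean unit ball and $\vol$ for Lebesgue measure.
Throughout, $L\subset\R^d$ is an origin-symmetric convex body with norm
$\norm{\cdot}_L$, and
$L^\circ:=\{k:\ip{q}{k}\le1\text{ for all }q\in L\}$ is the unit ball of the
dual norm. Queries lie in $L$ and keys in $L^\circ$. The Euclidean case is
$L=L^\circ=B$.

Replacing $(q,k)$ by $(Uq,U^{-\top}k)$ preserves inner products and ratios of
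volumes. By John's theorem we may therefore assume that
\begin{align}
\label{eq:john}
\norm{q}_2\le\norm{q}_L\le\sqrt d\,\norm{q}_2,
\qquad\text{so that}\qquad
L\subseteq B\subseteq L^\circ\subseteq\sqrt d\,B.
\end{align}
Running times count real arithmetic operations, random samples and evaluations
of $\norm{\cdot}_L$ in these coordinates. The vector $g$ is always standard
Gaussian. We write $\abs{\nabla^ju}$ for the Euclidean norm of the tensor of
$j$-th partial derivatives of $u$, and $\clip(x)$ for the point of $[-2,2]$
nearest to $x$.

\subsection{Sketches and Adaptive Queries}

A \emph{responder} $\cO$ is a Borel randomized map from $L$ to $\R$ that uses
fresh coins on each call.

\begin{definition}[Sketch]
\label{def:sketch}
An $m$-bit sketch for $n$ keys consists of a random seed $\omega$, drawn
independently of the keys, an encoder
$\mathrm{Enc}_\omega:(L^\circ)^n\to\{0,1\}^m$, and responders
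$\cO_{\omega,c,j}$ for $c\in\{0,1\}^m$ and $1\le j\le n$. The query $(j,q)$ is
answered by $\cO_{\omega,c,j}(q)$, where
$c=\mathrm{Enc}_\omega(k_1,\dots,k_n)$. The \emph{error} of the answer is its
distance from $\ip{q}{k_j}$.
\end{definition}

The seed is secret, has arbitrary length and is not counted in $m$. Neither the
encoder nor the responders need be efficient. An adversary knows the keys and
chooses each query after seeing the previous answers. Let
$m^*(n,\varepsilon,Q)$ be the least $m$ for which some sketch, for all keys and
all adversaries making $Q$ queries, has every error at most $\varepsilon$ with
probability at least $2/3$.

\section{The Volume Bound for Adaptive Queries}
\label{sec:main}

Once the seed is fixed, a sketch for one key is a list of $2^m$ responders. It
therefore suffices to show that a single responder can withstand the attack only
for a set of keys of volume about $\vol(\varepsilon L^\circ)$. We first explain
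the idea in Euclidean space, where it loses a factor of two. We then remove this
loss for all norms, describe the attack and derive the space bounds.

\subsection{A Harmonic Surrogate for the Error}

Let $f(q)$ be the mean answer on a unit vector $q$. By comparing the answers on
$q$ and $-q$, we may assume that $f$ is odd.

\paragraph{First approach.}
The adversary can evaluate the error $\ip{k}{q}-f(q)$, so it may try to climb
this function along the sphere. But $f$ is arbitrary. A tiny, rapidly
oscillating term in $f$ creates local maxima everywhere, for all keys at once.
Random restarts do not help, because the answer $0$ is accurate on all but an
exponentially small fraction of the sphere.

\paragraph{Second approach.}
Let $F$ be the harmonic extension of $f$ to the ball. Each value $F(y)$ is an
average of answers, so it can be estimated by sampling. Starting from the
origin, climb
\begin{align*}
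y\mapsto\ip{k}{y}-F(y)-\tfrac{\lambda}{2}\norm{y}_2^2.
\end{align*}
At an interior local maximum, $k=\nabla F(y)+\lambda y$, and the Jacobian
$\nabla^2F(y)+\lambda I$ of this map is positive semidefinite. Since $F$ is
harmonic, the Jacobian has trace $\lambda d$, so its determinant is at most
$\lambda^d$. Hence the keys that have \emph{any} interior local maximum occupy
volume at most $\lambda^d\vol(B)$. For every other key, the climb can continue
to the sphere, where it finds an error of at least $\lambda/2$.

The factor of two costs $d$ bits. It arises because the quadratic penalty has
slope $\lambda$ at the boundary but height only $\lambda/2$. Moreover, an
algorithm can be stopped by approximate local maxima as well as exact ones.

\subsection{Adapting the Extension to the Norm}

We replace the quadratic by a slightly smoothed copy of the norm, whose slope
and height agree. We then replace the Laplacian by the operator for which the
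trace bound on the determinant is tight. Fix $0<\varepsilon\le1$ and
$0<\tau\le1/100$, and set
\begin{align*}
s&:=\tau^2/d,
&\lambda&:=\varepsilon+12\tau,\\
\phi(y)&:=\E\norm{y+sg}_L+\tfrac{\tau}{2}\norm{y}_2^2,
&w(y)&:=1-\tau-\phi(y),\\
\Omega&:=\{y:w(y)>0\},
&\cL u&:=\tr(A\,\nabla^2u),\quad A:=(\nabla^2\phi)^{-1}.
\end{align*}

\begin{definition}[Probe and extension]
\label{def:probe}
A \emph{probe} of $\cO$ at $y$ draws $q=y+sg$ and a uniform sign $\zeta$. It
returns $\zeta\clip(\cO(\zeta q))$ if $q\in L$, and $0$ otherwise. Let $f(y)$ be
its mean. The \emph{extension} $F$ is the solution of $\cL F=0$ in $\Omega$ with
$F=f$ on $\partial\Omega$.
\end{definition}

\begin{lemma}[Regularity]
\label{lem:regularity}
The function $F$ is smooth on $\overline\Omega$, with $\abs{F}\le2$ and
$F(0)=0$. There is a $\Lambda=\poly(d/\tau)\ge\sqrt d$, independent of $L$ and
$\cO$, such that on $\Omega$, for $j=1,2,3$,
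\begin{align*}
\abs{F-f}\le\Lambda w,
\qquad
w^j\abs{\nabla^jF}\le\Lambda,
\qquad
\abs{\nabla^j\phi}\le\Lambda.
\end{align*}
\end{lemma}

\begin{lemma}[Black-box evaluation]
\label{lem:evaluation}
Given $y\in\Omega$ and $a,\beta\in(0,1)$, one can estimate $F(y)$ to within $a$,
with probability at least $1-\beta$, using
$\poly(d/\tau,1/a,\log(1/\beta))$ queries and time.
\end{lemma}
\noindent Both lemmas are proved in Appendix~\ref{app:extension}.

\subsection{Few Keys Can Be Trapped}

The adversary climbs the function
\begin{align*}
\Phi_k(y):=\ip{k}{y}-G(y),
\qquad\text{where } G:=F+\lambda\phi.
\end{align*}
The function $G$ depends on the responder but not on the key. Set
\begin{align*}
\gamma:=\frac{\tau}{2\Lambda},
\qquad
M:=\frac{10\Lambda}{\gamma^3},
\qquad
\rho:=\frac{\tau^3}{2M}.
\end{align*}
By Lemma~\ref{lem:regularity}, $\abs{\nabla^2G}$ and $\abs{\nabla^3G}$ are at
most $M$ wherever $w\ge\gamma/2$.

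\begin{definition}[Trapped keys]
\label{def:trapped}
Let $S(\cO)$ be the set of $k\in\R^d$ for which some $y$ satisfies
\begin{align*}
w(y)\ge\gamma,
\qquad
\norm{k-\nabla G(y)}_2\le\rho^2,
\qquad
\nabla^2G(y)\succeq-\rho I.
\end{align*}
\end{definition}

\begin{lemma}[Volume of the trapped keys]
\label{lem:volume}
For every responder $\cO$, the set $S(\cO)$ is compact and
\begin{align*}
\vol(S(\cO))\le(\varepsilon+20\tau)^d\vol(L^\circ).
\end{align*}
\end{lemma}
\noindent See Appendix~\ref{app:volume}.

\subsection{The Attack}

Algorithm~\ref{alg:attack} performs second-order local search on $\Phi_k$ and
then probes the point it has reached. It uses the step length $t:=\rho^2/(2M)$
and the progress parameter $\Delta:=\rho t^2/8$.

\begin{algorithm}[tb]
\caption{Attack on one responder}
\label{alg:attack}
\begin{algorithmic}[1]
\REQUIRE Key $k$, query access to $\cO$, parameters $\varepsilon,\tau,\beta$
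\STATE $y\leftarrow0$
\FOR{$\lceil24/\Delta\rceil+1$ rounds}
  \STATE Estimate $w(y)$ to within $\gamma/2$; leave the loop if the estimate is
  at most $3\gamma/2$
  \STATE Estimate $\nabla\Phi_k(y)$ to within $\rho^2/4$, and
  $\nabla^2\Phi_k(y)$ to within $\rho/8$ in operator norm
  \STATE Let $v_1$ be a unit vector in the direction of the estimated gradient
  \STATE Let $v_2$ be a unit vector maximizing the estimated Hessian form up to
  $\rho/4$
  \STATE Estimate $\Phi_k$ to within $\Delta/4$ at $y+tv_1$, $y+tv_2$ and
  $y-tv_2$
  \STATE Move $y$ to the point with the largest estimate
\ENDFOR
\STATE Make $\lceil(4/\tau)\ln(2/\beta)\rceil$ independent probes at $y$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Attack on one responder]
\label{thm:attack}
Algorithm~\ref{alg:attack} uses $\poly(d/\tau,\log(1/\beta))$ queries and time.
If $k\in2L^\circ\setminus S(\cO)$, then with probability at least $1-\beta$ it
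asks a query $q$ whose answer differs from $\ip{q}{k}$ by more than
$\varepsilon$.
\end{theorem}
\noindent See Appendix~\ref{app:attack}.

\subsection{Space Complexity}

A union bound over the stored strings now gives our main result.

\begin{theorem}[Adaptive volume bound]
\label{thm:main}
Let $0<\varepsilon,\delta<1$. There is an adversary, using
$\poly(n,d,1/\varepsilon,1/\delta)$ queries and time, with the following
property. For every $m$-bit sketch, if $k_1,\dots,k_n$ are independent and
uniform in $L^\circ$, then
\begin{align*}
\Prob[\text{every answer has error at most }\varepsilon]
\le2^m\varepsilon^{nd}+\delta.
\end{align*}
The polynomial does not depend on $L$.
\end{theorem}

\begin{corollary}[Optimal sketch size]
\label{cor:size}
There is a $Q_0=\poly(n,d,1/\varepsilon)$ such that, for all $Q\ge Q_0$,
\begin{align*}
nd\log_2\frac1\varepsilon-1
\;\le\; m^*(n,\varepsilon,Q)\;\le\;
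nd\log_2\Bigl(1+\frac1\varepsilon\Bigr)+O(n\log2d).
\end{align*}
In the Euclidean case the upper bound improves to
$nd\log_2(1/\varepsilon)+O(n\log2d)$.
\end{corollary}

The next theorem allows any key distribution, including discrete ones, and the
sketch may be designed with full knowledge of it. It is an adaptive counterpart
of Shannon's lower bound for lossy compression.

\begin{theorem}[Arbitrary key distributions]
\label{thm:source}
Let $n=1$, $\varepsilon>0$, $u\ge0$ and $\varepsilon+u\le1$. Let $(k,k')$ be a
random pair, independent of the seed, with $k\in L^\circ$ and
$k'-k\in uL^\circ$, and suppose that $k'$ has density $p$. There is an adversary
that knows $k'$ and uses $\poly(d,1/\varepsilon,1/\delta)$ queries and time such
that, for every $m$-bit sketch of $k$ and every $a>0$,
\begin{align*}
\Prob[\text{every answer has error at most }\varepsilon]
\le\Prob[p(k')>a]+a\,2^m\vol((\varepsilon+u)L^\circ)+\delta.
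\end{align*}
In particular, if keys are restricted to Euclidean unit vectors, then success
probability $2/3$ requires $m\ge(d-1)\log_2(1/\varepsilon)-4$.
\end{theorem}
\noindent These three results are proved in Appendix~\ref{app:space}.

\section{The main application: KV-cache compression}
\label{sec:cache}

Consider keys $k_1,\dots,k_n$ and a query $q$, all of Euclidean norm at most
$r$, together with a reference key $k_0=0$. The attention scores are
\begin{align*}
\score_j(q):=\frac{\exp(\ip{q}{k_j}/\sqrt d)}
{\sum_{i=0}^n\exp(\ip{q}{k_i}/\sqrt d)},
\qquad 0\le j\le n.
\end{align*}
A \emph{cache} is defined as in Definition~\ref{def:sketch}, except that it
answers $q$ with estimates of all $n+1$ scores. For a fixed query, \citet{kn}
obtain relative error $\alpha$ in every score with $r^4/(\alpha^2d)$ bits per
key, up to logarithmic factors. Adaptive queries lead to a different answer.

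\begin{theorem}[Key-cache size]
\label{thm:cache}
Let $0<\alpha\le1/2$ and suppose that
\begin{align*}
\varepsilon:=\frac{\sqrt d}{r^2}\ln\frac{1+\alpha}{1-\alpha}<1.
\end{align*}
Suppose a cache keeps every score within relative error $\alpha$, with
probability at least $2/3$, over $Q_0$ adaptive queries. Then it stores at least
$nd\log_2(1/\varepsilon)-1$ bits. Conversely,
$nd\log_2(6/\varepsilon)+O(n\log2d)$ bits suffice for all queries at once.
\end{theorem}

The lower bound allows the keys to be compressed jointly. It applies whenever
the same stored prefix is reused for many continuations, since each continuation
then starts from the same state. It is a worst-case statement: we do not claim
that a trained model produces the adversary's queries.

Because the norm is arbitrary, we also obtain a bound for quantized weight
matrices.

\begin{corollary}[Bilinear queries]
\label{cor:matrix}
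Suppose a sketch stores any $W\in\R^{d_1\times d_2}$ of operator norm at most
$1$, and estimates $x^\top Wy$ for unit vectors $x,y$. If all its errors are at
most $\varepsilon$, with probability at least $2/3$, over a suitable
$\poly(d_1,d_2,1/\varepsilon)$ number of adaptive queries, then it uses at least
$d_1d_2\log_2(1/\varepsilon)-1$ bits.
\end{corollary}
\noindent See Appendix~\ref{app:cache} for both proofs.

\section{Connection to TurboQuant}

\citet{turboquant} treat reconstruction error and inner-product error as
separate objectives. For the first, they quantize a randomly rotated key and
obtain $\E\|k-\widehat k\|_2^2=O(4^{-b})$. For the second, they spend one of the
$b$ bits per coordinate on a QJL sketch of the residual, which makes the
estimate unbiased with variance $O(4^{-b}/d)$.

Under adaptive queries the two objectives have the same optimum. Take $n=1$,
$m=bd$ and $\varepsilon=(1-\eta)2^{-b}$ in Theorem~\ref{thm:main}. The adversary
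forces an error larger than $(1-\eta)2^{-b}$, except with probability
$(1-\eta)^d+\delta$. On the other hand, the plain estimate $\ip{q}{\widehat k}$
has error at most $\|k-\widehat k\|_2$ on every unit query, and an optimal
quantizer makes this $(1+o(1))2^{-b}$. So no residual correction, dense or fast,
improves asymptotically on optimal reconstruction. The same is true of fresh
dithering, noisy answers and secret rotations.

\section{Conclusion}

Efficient adaptive queries force every read-only inner-product sketch to obey
the volume bound, in every norm and to within one bit. In Euclidean space this
determines the optimal sketch size up to $O(\log d)$ bits per key. We leave open
how few queries suffice for the exact bound, and whether it persists when the
responder may depend on the number of queries already asked.

\begin{thebibliography}{99}

\bibitem[Ahmadian et~al.(2025)]{acs}
S.~Ahmadian, E.~Cohen, and U.~Stemmer.
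The cost of compression: Tight quadratic black-box attacks on sketches for
$\ell_2$ norm estimation. arXiv:2507.16345, 2025.

\bibitem[Alon and Klartag(2017)]{ak}
N.~Alon and B.~Klartag.
Optimal compression of approximate inner products and dimension reduction.
In \emph{FOCS}, 2017.

\bibitem[Ben-Basat et~al.(2026)]{bkmpv}
R.~Ben-Basat, W.~Kuszmaul, M.~Mitzenmacher, A.~Portnoy, and S.~Vargaftik.
Quantizing with randomized Hadamard transforms: Efficient heuristic now proven.
arXiv:2605.06014, 2026.

\bibitem[Bogdanov et~al.(2025)]{brvv}
A.~Bogdanov, A.~Rosen, N.~Vafa, and V.~Vaikuntanathan.
Adaptive robustness of hypergrid Johnson--Lindenstrauss.
arXiv:2504.09331, 2025.

\bibitem[Boyle et~al.(2019)]{blv}
E.~Boyle, R.~LaVigne, and V.~Vaikuntanathan.
Adversarially robust property-preserving hash functions.
In \emph{ITCS}, 2019.

\bibitem[Cabr\'e(2008)]{cabre}
X.~Cabr\'e.
Elliptic PDE's in probability and geometry: Symmetry and regularity of
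solutions. \emph{Discrete Contin. Dyn. Syst.}, 20:425--457, 2008.

\bibitem[Caffarelli and Guti\'errez(1997)]{cg}
L.~Caffarelli and C.~Guti\'errez.
Properties of the solutions of the linearized Monge--Amp\`ere equation.
\emph{Amer. J. Math.}, 119:423--465, 1997.

\bibitem[Cherapanamjeri and Nelson(2020)]{cn}
Y.~Cherapanamjeri and J.~Nelson.
On adaptive distance estimation. In \emph{NeurIPS}, 2020.

\bibitem[Cohen and Stemmer(2026)]{cs}
E.~Cohen and U.~Stemmer.
No escape from the quadratic barrier: Adaptive attacks on linear $\ell_2$
sketches. arXiv:2610.25008, 2026.

\bibitem[Feng et~al.(2026)]{dash}
Y.~Feng, P.~Indyk, M.~Kapralov, D.~Krachun, and B.~Prokhorov.
DASHQuant: Provable quantization with a single randomized Hadamard transform.
arXiv:2605.13810, 2026.

\bibitem[Gilbarg and Trudinger(2001)]{gt}
D.~Gilbarg and N.~Trudinger.
\emph{Elliptic Partial Differential Equations of Second Order}.
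Springer, 2001.

\bibitem[Gribelyuk et~al.(2025)]{lifting}
E.~Gribelyuk, H.~Lin, D.~Woodruff, H.~Yu, and S.~Zhou.
Lifting linear sketches: Optimal bounds and adversarial robustness.
In \emph{STOC}, 2025.

\bibitem[Gribelyuk et~al.(2026)]{turnstile}
E.~Gribelyuk, H.~Lin, D.~Woodruff, H.~Yu, and S.~Zhou.
Adversarial robustness on insertion-deletion streams.
arXiv:2602.20854, 2026.

\bibitem[Hardt and Woodruff(2013)]{hw}
M.~Hardt and D.~Woodruff.
How robust are linear sketches to adaptive inputs? In \emph{STOC}, 2013.

\bibitem[Hassidim et~al.(2020)]{hkmms}
A.~Hassidim, H.~Kaplan, Y.~Mansour, Y.~Matias, and U.~Stemmer.
Adversarially robust streaming algorithms via differential privacy.
In \emph{NeurIPS}, 2020.

\bibitem[Korakitis and Nakos(2026)]{kn}
A.~Korakitis and V.~Nakos.
Fast quantized Johnson--Lindenstrauss transforms.
arXiv:2610.16289, 2026.

\bibitem[Lin et~al.(2026)]{lmw}
H.~Lin, V.~Mirrokni, and D.~Woodruff.
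Pairwise-independent dithering for single-stage Hadamard quantization.
arXiv:2608.02564, 2026.

\bibitem[Naor and Yogev(2015)]{ny}
M.~Naor and E.~Yogev.
Bloom filters in adversarial environments. In \emph{CRYPTO}, 2015.

\bibitem[Nesterov and Polyak(2006)]{np}
Y.~Nesterov and B.~Polyak.
Cubic regularization of Newton method and its global performance.
\emph{Math. Program.}, 108:177--205, 2006.

\bibitem[Rogers(1963)]{rogers}
C.~A. Rogers.
Covering a sphere with spheres. \emph{Mathematika}, 10:157--164, 1963.

\bibitem[Rogers and Zong(1997)]{rz}
C.~A. Rogers and C.~Zong.
Covering convex bodies by translates of convex bodies.
\emph{Mathematika}, 44:215--218, 1997.

\bibitem[Zandieh et~al.(2025)]{qjl}
A.~Zandieh, M.~Daliri, and I.~Han.
QJL: 1-bit quantized JL transform for KV cache quantization with zero overhead.
In \emph{AAAI}, 2025.

\bibitem[Zandieh et~al.(2026)]{turboquant}
A.~Zandieh, M.~Daliri, M.~Hadian, and V.~Mirrokni.
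TurboQuant: Online vector quantization with near-optimal distortion rate.
In \emph{ICLR}, 2026.

\end{thebibliography}

\appendix

\section{Toolkit}

In the appendices, $P\ge1$ denotes a quantity bounded by a fixed polynomial in
$d/\tau$. It never depends on $L$, the key or the responder, and it may change
between occurrences. We use the following classical results.

\begin{theorem}[Dirichlet problem; {\citealp[Theorems~3.1, 6.14 and 6.19]{gt}}]
\label{thm:pde}
Let $\Omega\subset\R^d$ be a bounded domain with $C^\infty$ boundary. Let
$\cL u=\tr(A\nabla^2u)$, where $A$ is $C^\infty$ and positive definite on
$\overline\Omega$. For every $f\in C^\infty(\overline\Omega)$ there is a unique
$F\in C^\infty(\overline\Omega)$ with $\cL F=0$ in $\Omega$ and $F=f$ on
$\partial\Omega$. Moreover, if $u\in C^2(\overline\Omega)$ and $\cL u\ge0$ in
$\Omega$, then $\max_{\overline\Omega}u=\max_{\partial\Omega}u$.
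\end{theorem}

\begin{theorem}[Coverings; \citealp{rogers,rz}]
\label{thm:cover}
There is an absolute constant $C$ such that, for $0<\varepsilon<1$, the ball $B$
is covered by at most $Cd^{5/2}\varepsilon^{-d}$ translates of $\varepsilon B$.
Every origin-symmetric convex body $K$ is covered by at most
$Cd^2(1+1/\varepsilon)^d$ translates of $\varepsilon K$.
\end{theorem}

\begin{theorem}[Hoeffding's inequality]
\label{thm:hoeffding}
The average of $N$ independent random variables in $[-2,2]$ deviates from its
mean by more than $a$ with probability at most $2\exp(-Na^2/8)$.
\end{theorem}

\section{Detailed Proofs}

We start with the properties of the penalty.

\begin{lemma}[The smoothed norm]
\label{lem:penalty}
The following statements hold.
\begin{enumerate}
\item[(i)] The function $\phi$ is smooth and even, with
$\phi(y)\ge\norm{y}_L$, $\phi(0)=\E\norm{sg}_L\le\tau^2$ and
$\nabla^2\phi\succeq\tau I$. The domain $\Omega$ is convex, symmetric and
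contained in $(1-\tau)L$, and it has smooth boundary.
\item[(ii)] $\int_\Omega\det\nabla^2\phi\le(1+\tau)^d\vol(L^\circ)$.
\item[(iii)] If $y\in\Omega$ and $\norm{z-y}_2\le w(y)/(4\sqrt d)$, then
$w(z)\ge w(y)/2$.
\item[(iv)] The function $f$ is smooth and odd, and $\abs{f}\le2$. On
$\overline\Omega$ we have $P^{-1}I\preceq A\preceq\tau^{-1}I$, and all
derivatives of $\phi$, $A$ and $f$ of order at most three are bounded by $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $y\mapsto\E\norm{y+sg}_L$ is smooth, even and convex, and it is at
least $\norm{y}_L$ by Jensen's inequality. By \eqref{eq:john},
$\E\norm{sg}_L\le s\sqrt d\,\E\norm{g}_2\le sd=\tau^2$. The only critical point
of $\phi$ is the origin, which lies in $\Omega$, so $\partial\Omega$ is smooth.
This proves (i).

The gradient of $\norm{\cdot}_L$ exists almost everywhere and lies in $L^\circ$.
For $y\in\overline\Omega\subseteq B\subseteq L^\circ$, it follows that
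\begin{align}
\label{eq:gradient-image}
\nabla\phi(y)\in L^\circ+\tau y\subseteq(1+\tau)L^\circ.
\end{align}
The map $\nabla\phi$ is injective by strict convexity, so (ii) follows by a
change of variables. Equations \eqref{eq:gradient-image} and \eqref{eq:john}
also give $\norm{\nabla w}_2\le2\sqrt d$ on $\overline\Omega$. Integrating along
the segment from $y$ to $z$ gives (iii).

For (iv), let $u$ be bounded and measurable. Differentiating the Gaussian
density shows that every $j$-th partial derivative of $y\mapsto\E u(y+sg)$ is at
most $C_js^{-j}\sup\abs{u}$ in absolute value. The function $f$ has this form,
with $u$ the odd function
\begin{align*}
u(q)=\tfrac12\,\mathbf 1_L(q)\,
\E\bigl[\clip(\cO(q))-\clip(\cO(-q))\bigr].
\end{align*}
Taking $u$ to be a first partial derivative of $\norm{\cdot}_L$ bounds the
derivatives of $\phi$ up to order five. The claims about $A$ then follow from
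$\nabla^2\phi\succeq\tau I$ and $\partial_iA=-A(\partial_i\nabla^2\phi)A$.
\end{proof}

\paragraph{Computing the penalty.}
Evaluating $\phi$ and $A$ requires no queries. Both $\phi(y)$ and
\begin{align*}
\nabla^2\phi(y)=s^{-2}\,\E\bigl[(gg^\top-I)\norm{y+sg}_L\bigr]+\tau I
\end{align*}
are expectations with variance at most $P$ on $\Omega$. Medians of sample means
therefore give $\phi(y)$ and $A(y)$ to any inverse-polynomial accuracy in
polynomial time, with exponentially small failure probability. We analyze the
idealized procedures in which an inaccurate estimate of this kind is replaced by
the exact value. By a union bound, the real and idealized procedures differ with
exponentially small probability, which we absorb into $\beta$.

\subsection{The Extension}
\label{app:extension}

\subsubsection{Regularity}

\begin{proof}[Proof of Lemma~\ref{lem:regularity}]
Theorem~\ref{thm:pde} gives existence, smoothness and $\abs{F}\le2$. Since $A$
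is even and $f$ is odd, $-F(-y)$ solves the same problem. Thus $F$ is odd and
$F(0)=0$. The bounds on $\phi$ are in Lemma~\ref{lem:penalty}(iv).

\paragraph{Step 1: Behavior near the boundary.}
We have $\cL w=-\tr(A\nabla^2\phi)=-d$. Choose $P$ with $\abs{\cL f}\le P$. Then
$\cL(\pm(F-f)-Pw)\ge0$, and both functions vanish on $\partial\Omega$. The
maximum principle gives $\abs{F-f}\le Pw$.

\paragraph{Step 2: Differentiate the equation.}
Write $u_j:=\abs{\nabla^jF}$, with $u_0=\abs{F}$. Let $\partial^\iota$ be a
partial derivative of order $j\le3$. Applying it to $\cL F=0$ expresses
$\cL\partial^\iota F$ as a sum of derivatives of $A$ times derivatives of $F$ of
orders $2,\dots,j+1$. Using
$\cL(h^2)=2\ip{A\nabla h}{\nabla h}+2h\,\cL h$ and summing over $\iota$, we get
\begin{align}
\label{eq:bochner}
\cL(u_j^2)\ge P^{-1}u_{j+1}^2-Pu_j\sum_{i=2}^{j+1}u_i.
\end{align}

\paragraph{Step 3: Insert the cutoff.}
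For $1\le j\le3$,
\begin{align*}
\cL(w^{2j}u_j^2)
=w^{2j}\cL(u_j^2)+2\ip{A\nabla(w^{2j})}{\nabla(u_j^2)}+u_j^2\,\cL(w^{2j}).
\end{align*}
Since $\norm{\nabla(u_j^2)}_2\le2u_ju_{j+1}$ and $0\le w\le1$, the last two
terms are at most $Pw^{2j-1}u_ju_{j+1}$ and $Pw^{2j-2}u_j^2$ in absolute value.
Put $V_i:=w^{i-1}u_i$ for $i\ge1$. Together with \eqref{eq:bochner}, this gives
\begin{align*}
\cL(w^{2j}u_j^2)\ge P^{-1}V_{j+1}^2-PV_j\sum_{i=1}^{j+1}V_i.
\end{align*}
We absorb the product $V_jV_{j+1}$ using the arithmetic--geometric mean
inequality. Hence there is a single $P_1=\poly(d/\tau)\ge1$ with
\begin{align}
\label{eq:bernstein}
\cL(w^{2j}u_j^2)\ge P_1^{-1}V_{j+1}^2-P_1\sum_{i=1}^{j}V_i^2,
\qquad 0\le j\le3.
\end{align}
The case $j=0$ is \eqref{eq:bochner} itself.

\paragraph{Step 4: Apply the maximum principle.}
Let $\theta:=1/(2P_1^2)$ and $W:=\sum_{j=0}^3\theta^jw^{2j}u_j^2$. By
\eqref{eq:bernstein}, $\cL W$ is bounded below by a combination of the $V_i^2$
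in which the $i$-th coefficient is at least
\begin{align*}
\theta^{i-1}P_1^{-1}-P_1\sum_{j\ge i}\theta^j
\ge\theta^{i-1}\bigl(P_1^{-1}-2P_1\theta\bigr)=0.
\end{align*}
Thus $\cL W\ge0$. On $\partial\Omega$ we have $W=F^2\le4$, so $W\le4$
throughout $\Omega$. Hence $w^ju_j\le2\theta^{-j/2}$ for $j\le3$.
\end{proof}

\subsubsection{Evaluation}

\begin{proof}[Proof of Lemma~\ref{lem:evaluation}]
Set $\kappa:=a/(14\Lambda)$ and $h:=\kappa^4/P_2$, where $P_2=\poly(d/\tau)$ is
sufficiently large. Run the following walk from $Y=y$. Estimate $w(Y)$ to within
$\kappa/2$, and stop if the estimate is at most $3\kappa/2$. Otherwise compute a
positive semidefinite $\widehat A$ with
$\|\widehat A-A(Y)\|_{\mathrm{op}}\le h$, draw a uniform $\xi\in\{\pm1\}^d$, and
move to $Y':=Y+h\widehat A^{1/2}\xi$.

The walk moves only if $w(Y)\ge\kappa$, and it stops only if $w(Y)\le2\kappa$.
Each step has length at most $h\sqrt{2d/\tau}\le\kappa/(4\sqrt d)$. By
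Lemma~\ref{lem:penalty}(iii), $w\ge\kappa/2$ along the step, so the walk stays
in $\Omega$.

Given the past and $\widehat A$, a step has mean zero and covariance
$h^2\widehat A$. Recall that $\cL F=0$ and $\cL\phi=d$. Taylor's theorem and
Lemma~\ref{lem:regularity} give, conditionally,
\begin{align*}
\abs{\E[F(Y')-F(Y)]}&\le Ph^3/\kappa^3,\\
\E[\phi(Y')-\phi(Y)]&\ge dh^2/2-Ph^3\ge h^2/4.
\end{align*}
Cut the walk off after $\lceil4/(\kappa h^2)\rceil$ steps, and let
$Y_{\mathrm{end}}$ be its last position. Since $0\le\phi\le1$ on $\Omega$, the
second inequality shows that the expected number of steps is at most $4/h^2$.
So the cutoff is reached with probability at most $\kappa$. The first inequality
gives $\abs{\E F(Y_{\mathrm{end}})-F(y)}\le4Ph/\kappa^3\le\kappa$.

If the walk stops before the cutoff, then $\abs{F-f}\le2\Lambda\kappa$ at
$Y_{\mathrm{end}}$. In all cases $\abs{F-f}\le4$. Therefore
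\begin{align*}
\abs{\E f(Y_{\mathrm{end}})-F(y)}
\le\kappa+2\Lambda\kappa+4\kappa\le a/2.
\end{align*}
One probe at $Y_{\mathrm{end}}$ returns a number in $[-2,2]$ with mean
$\E f(Y_{\mathrm{end}})$. By Theorem~\ref{thm:hoeffding}, it suffices to average
$O(a^{-2}\log(2/\beta))$ independent repetitions.
\end{proof}

\subsection{Volume of the Trapped Keys}
\label{app:volume}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
The pairs $(k,y)$ in Definition~\ref{def:trapped} form a compact set, so its
projection $S:=S(\cO)$ is compact. Define
\begin{align*}
Z:=\{z\in\Omega:\nabla^2G(z)\succeq-\tau^2I\}.
\end{align*}
For $z\in Z$, define the matrix and the ellipsoid
\begin{align*}
J(z):=\nabla^2G(z)+2\tau^2I\succeq\tau^2I,
\qquad
E(z):=\nabla G(z)+(1+\tau)\rho\,J(z)B.
\end{align*}

\paragraph{Step 1: Each trapped key lies in many ellipsoids.}
Let $k\in S$ have witness $y$, and let $\norm{z-y}_2\le\rho$. We claim that
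$z\in Z$ and $k\in E(z)$.

Since $\rho\le\gamma/(4\sqrt d)$, Lemma~\ref{lem:penalty}(iii) gives
$w\ge\gamma/2$ on $y+\rho B$, so $\abs{\nabla^3G}\le M$ there. As
$(1+M)\rho\le\tau^3$, we obtain $\nabla^2G(z)\succeq-\tau^3I$, and thus
$z\in Z$. Expanding $\nabla G$ around $z$,
\begin{align*}
k=\nabla G(z)+\nabla^2G(z)(y-z)+e,
\qquad
\norm{e}_2\le\rho^2+M\rho^2/2\le\tau^3\rho.
\end{align*}
Every eigenvalue $\mu$ of $\nabla^2G(z)$ satisfies $\abs{\mu}\le\mu+2\tau^2$,
and $J(z)$ has the same eigenvectors. Hence $\nabla^2G(z)B\subseteq J(z)B$. Also
$\tau^3B\subseteq\tau J(z)B$. Adding these inclusions proves $k\in E(z)$.

\paragraph{Step 2: Double counting.}
Consider the set of pairs $(k,z)$ with $z\in Z$ and $k\in E(z)$. By Step~1 and
Fubini's theorem,
\begin{align}
\label{eq:double-count}
\vol(S)\vol(\rho B)
\le\int_Z\vol(E(z))\,dz
=(1+\tau)^d\vol(\rho B)\int_Z\det J(z)\,dz.
\end{align}

\paragraph{Step 3: Bound the determinant by the trace.}
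On $Z$, the matrix $A^{1/2}JA^{1/2}$ is positive definite, and its trace is
\begin{align*}
\tr(AJ)=\cL F+\lambda\,\cL\phi+2\tau^2\tr A\le(\lambda+2\tau)d.
\end{align*}
The arithmetic--geometric mean inequality gives
$\det J\le(\lambda+2\tau)^d\det\nabla^2\phi$. Substituting into
\eqref{eq:double-count} and using Lemma~\ref{lem:penalty}(ii),
\begin{align*}
\vol(S)\le\bigl((1+\tau)^2(\varepsilon+14\tau)\bigr)^d\vol(L^\circ)
\le(\varepsilon+20\tau)^d\vol(L^\circ),
\end{align*}
where the last step uses $\varepsilon\le1$ and $\tau\le1/100$.
\end{proof}

\subsection{Analysis of the Attack}
\label{app:attack}

\begin{proof}[Proof of Theorem~\ref{thm:attack}]
A round is carried out only if $w(y)\ge\gamma$, and the loop is left early only
if $w(y)\le2\gamma$. During a round we have $w\ge\gamma/2$ on $y+\rho B$, so the
second and third derivatives of $\Phi_k$ are bounded by $M$ there. Since
$t\le\rho$, the point $y$ always stays in $\Omega$.

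\paragraph{Step 1: Implement the estimates.}
Lemma~\ref{lem:evaluation} gives values of $\Phi_k$ to any inverse-polynomial
accuracy. Central differences with spacing $h\le\rho/2$, applied to values of
accuracy $h^3$, give every first and second partial derivative to within
$O(Mh)$. A small constant multiple of $\rho^2/(dM)$ is therefore a suitable $h$.
All of $\gamma,\rho,t,\Delta$ are at least $1/P$. So the total cost is
$\poly(d/\tau,\log(1/\beta))$, with all estimates accurate except with
probability $\beta/2$. Assume from now on that they are accurate.

\paragraph{Step 2: Every round makes progress.}
Since $k\notin S(\cO)$, in each round either $\norm{\nabla\Phi_k(y)}_2>\rho^2$
or $\nabla^2\Phi_k(y)$ has an eigenvalue larger than $\rho$. In the first case
$\ip{\nabla\Phi_k(y)}{v_1}\ge\rho^2/2$, so
\begin{align*}
\Phi_k(y+tv_1)-\Phi_k(y)\ge\rho^2t/2-Mt^2/2=\rho^2t/4\ge\Delta.
\end{align*}
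In the second case $v_2^\top\nabla^2\Phi_k(y)v_2\ge\rho/2$, so
\begin{align*}
\frac{\Phi_k(y+tv_2)+\Phi_k(y-tv_2)}{2}-\Phi_k(y)
\ge\rho t^2/4-Mt^3/6\ge\Delta.
\end{align*}
Either way, the chosen move increases $\Phi_k$ by at least $\Delta/2$. As
$\abs{\Phi_k}\le6$ on $\Omega$, there are at most $24/\Delta$ moves. The loop is
therefore left early, at a point with $w(y)\le2\gamma$ and
$\Phi_k(y)\ge\Phi_k(0)=-\lambda\phi(0)\ge-\lambda\tau$.

\paragraph{Step 3: The mean error at the final point is large.}
At this point $\phi(y)\ge1-\tau-2\gamma\ge1-2\tau$ and
$\abs{F(y)-f(y)}\le2\Lambda\gamma=\tau$. Using $\lambda\le2$,
\begin{align}
\label{eq:mean-error}
\ip{k}{y}-f(y)\ge\lambda(1-2\tau)-\lambda\tau-\tau
\ge\lambda-7\tau=\varepsilon+5\tau.
\end{align}

\paragraph{Step 4: A probe exposes the error.}
Consider one of the final probes, with $q=y+sg$ and returned value $X$. Put
$D:=\mathbf 1_L(q)\ip{k}{q}-X$, so that $D\le4$. Since $y\in(1-\tau)L$ and
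$\E\norm{sg}_L\le\tau^2$, Markov's inequality gives $\Prob[q\notin L]\le\tau$.
Hence
\begin{align*}
\E\bigl[\mathbf 1_{\{q\notin L\}}\abs{\ip{k}{q}}\bigr]
\le2\,\E\bigl[\mathbf 1_{\{q\notin L\}}(1+\norm{sg}_L)\bigr]\le4\tau.
\end{align*}
With \eqref{eq:mean-error}, this gives $\E D\ge\varepsilon+\tau$, and so
$\Prob[D>\varepsilon]\ge\tau/4$.

If $D>\varepsilon$, then $q\in L$ and the clipped answer to $\zeta q$ differs
from $\ip{\zeta q}{k}$ by more than $\varepsilon$. The true value lies in
$[-2,2]$, so the unclipped answer is at least as far from it. The probability
that no final probe has $D>\varepsilon$ is at most $\beta/2$.
\end{proof}

\subsection{Space Bounds}
\label{app:space}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $2^m\varepsilon^{nd}\le1$. The adversary runs
Algorithm~\ref{alg:attack} for each of the $n$ keys, with
$\tau:=\varepsilon\delta/(100nd)$ and $\beta:=\delta/2$. Condition on the seed
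$\omega$, and define
\begin{align*}
\mathcal S:=\bigcup_{c\in\{0,1\}^m}\ \prod_{j=1}^nS(\cO_{\omega,c,j})
\subseteq\R^{nd}.
\end{align*}
This set does not depend on the keys. By Lemma~\ref{lem:volume},
\begin{align*}
\Prob[(k_1,\dots,k_n)\in\mathcal S]
\le2^m(\varepsilon+20\tau)^{nd}
\le2^m\varepsilon^{nd}e^{\delta/5}
\le2^m\varepsilon^{nd}+\delta/2.
\end{align*}
If the keys lie outside $\mathcal S$, then whichever string $c$ is stored, some
$k_j$ lies outside $S(\cO_{\omega,c,j})$. By Theorem~\ref{thm:attack}, the
$j$-th run then produces an error larger than $\varepsilon$, except with
probability $\delta/2$. Averaging over $\omega$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
Theorem~\ref{thm:main} with $\delta=1/6$ gives $2^m\varepsilon^{nd}\ge1/2$,
which is the lower bound. For the upper bounds, cover $L^\circ$ by translates of
$\varepsilon L^\circ$ as in Theorem~\ref{thm:cover}. For each key, store the
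index of a center $\widehat k_j$ with
$k_j-\widehat k_j\in\varepsilon L^\circ$, and answer $\ip{q}{\widehat k_j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:source}]
Write $V:=a\,2^m\vol((\varepsilon+u)L^\circ)$; we may assume $V\le1$. Run
Algorithm~\ref{alg:attack} with key $k'\in2L^\circ$, accuracy $\varepsilon+u$,
$\tau:=\varepsilon\delta/(100d)$ and $\beta:=\delta/2$. An answer farther than
$\varepsilon+u$ from $\ip{q}{k'}$ is farther than $\varepsilon$ from
$\ip{q}{k}$. For each seed, the set $\mathcal S$ from the proof of
Theorem~\ref{thm:main} satisfies
\begin{align*}
\Prob[k'\in\mathcal S]\le\Prob[p(k')>a]+a\vol(\mathcal S)
\le\Prob[p(k')>a]+V+\delta/2.
\end{align*}
The first claim now follows from Theorem~\ref{thm:attack}.

For unit keys, take $u:=\varepsilon/d$. If $\varepsilon+u>1$, then
$\varepsilon^{d-1}>1/e$ and the claim is trivial. Otherwise let $k'$ be uniform
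on the shell $1-u\le\norm{k'}_2\le1$, and let $k:=k'/\norm{k'}_2$. The shell has
volume at least $(1-e^{-\varepsilon})\vol(B)\ge\varepsilon\vol(B)/2$, and
$(\varepsilon+u)^d\le e\,\varepsilon^d$. Taking $a:=2/(\varepsilon\vol(B))$ and
$\delta:=1/6$ gives $2e\cdot2^m\varepsilon^{d-1}\ge1/2$. Since $4e<2^4$, the
claim follows.
\end{proof}

\subsection{Key-Cache and Matrix Bounds}
\label{app:cache}

\begin{proof}[Proof of Theorem~\ref{thm:cache}]
Since $k_0=0$,
\begin{align*}
\ip{q/r}{k_j/r}=\frac{\sqrt d}{r^2}\ln\frac{\score_j(q)}{\score_0(q)}.
\end{align*}
Substitute the estimated scores on the right, and answer $0$ if the result is
undefined. This turns the cache into a Euclidean sketch of the keys $k_j/r$.
Relative error $\alpha$ in the scores gives error at most $\varepsilon$, so the
lower bound follows from Corollary~\ref{cor:size}.

For the upper bound, use Theorem~\ref{thm:cover} to round each key to within
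$r\varepsilon/6$. Every logit then moves by at most
$\frac16\ln\frac{1+\alpha}{1-\alpha}\le\frac12\ln(1+\alpha)$, because
$(1-\alpha)(1+\alpha)^2\ge1$ for $\alpha\le1/2$. Each score is therefore
multiplied by a factor in $[(1+\alpha)^{-1},1+\alpha]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:matrix}]
Let $L$ be the unit ball of the nuclear norm, so that $L^\circ$ is the unit ball
of the operator norm and $d=d_1d_2$. Given a query in $L$, compute a singular
value decomposition $\sum_i\sigma_ix_iy_i^\top$. Ask the bilinear queries
$(x_i,y_i)$ and combine the answers with weights $\sigma_i$. This defines a
responder on $L$. Since $\sum_i\sigma_i\le1$, an error larger than $\varepsilon$
in the combination implies such an error in one of the bilinear answers. Now
apply Corollary~\ref{cor:size} with $n=1$.
\end{proof}

\end{document}
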